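# THE COMPLEXITY OF DESCENT IN MAX-MIN PIECEWISE LINEAR REGRESSION WITH ONE INPUT VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression by a maximum of $K$ minima of linear functions is studied with one input variable, three linear functions under each minimum, and $K$ part of the input. This problem is shown to simulate descent on any piecewise linear circuit with a known lower bound. Consequently, finding a critical point no worse than a given starting point is PLS-complete, also for approximate critical points when the accuracy is given in binary. Data sets are constructed on which every polygonal path from the starting point to a critical point, within the initial level set, has $2^{\Omega(p)}$ segments, where the size of the data is polynomial in $p$. Deciding whether a critical point is a local minimizer is shown to be coNP-complete.

**1. Introduction.** This paper asks how far local methods for piecewise linear regression can be improved.

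Bagirov, Clausen and Kohler [3, 4] estimate a regression function by a maximum of $K$ minima of linear functions. Bagirov, Taheri and Asadi [5] treat the empirical risk $F$ as a difference of convex (DC) functions and minimize it by a descent method. Their Proposition 6 gives a bound of order $F(w^1)/(\lambda\delta)$ on the number of steps from a starting point $w^1$ to a $(\lambda,\delta)$-critical point. Two improvements suggest themselves: a running time polynomial in $\log(1/\lambda)$ and $\log(1/\delta)$, and local minimizers in place of critical points.

The lower bounds known to us exclude neither improvement when there are few input variables. Hollender and Zampetakis [9] prove that finding approximate stationary points is complete for the local search class PLS [11], for smooth functions given by arbitrary programs. Fearnley, Goldberg, Hollender and Savani [6] prove that finding KKT points of general quadratic programs is complete for its subclass CLS. Testing stationarity is hard for piecewise affine functions [15, 17] and for max-plus regression [10], in growing dimension. Froese and Hertrich [7] prove that global training of ReLU networks is NP-hard with two input variables. With one input variable, fitting a polygonal line admits a fully polynomial approximation scheme [2].

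In this paper, we prove the following for one input variable, three linear functions under each minimum, and $K$ part of the input.

1. Finding a critical point $w$ with $F(w)\le F(w^1)$ is PLS-complete. The same holds for $(\lambda,\delta)$-critical points when $\lambda,\delta$ are given in binary (Theorem 2).
2. On instances of size polynomial in $p$, a polygonal path from $w^1$ to such a point within $\{F\le F(w^1)\}$ needs at least $2^{p-3}$ segments (Theorem 3). This bound needs no complexity assumption.
3. Deciding whether a critical point is a local minimizer is coNP-complete, and finding a local minimizer with $F(w)\le F(w^1)$ is NP-hard (Theorem 4).

The results rest on a feature of the max-min representation: a linear piece can disappear below the graph and reappear far away. We use such pieces to impose an arbitrary system of linear equations on the fitted function, and then to simulate piecewise linear circuits (Theorem 1).

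Section 2 states the problem. Section 3 converts arrangements of segments into data sets, and Section 4 constructs the arrangements. Circuits are simulated in Section 5, the lower bounds are proved in Section 6, and Section 7 contains concluding remarks.

Throughout, $\|\cdot\|$ is the maximum norm and $r^\pm=\max\{\pm r,0\}$. Affine functions are identified with their coefficient vectors. Inputs of algorithms are rational and written in binary.

**2. Problem statement.** Let $(a_i,b_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, be the data. For a configuration $(K,M)$, let $w$ list the coefficients of affine functions $\ell_{kj}$, $k\le K$, $j\le M$. We call these functions *lines*, and those with the same $k$ a *group*. The empirical risk is

$$F(w)=\frac1m\sum_{i=1}^m r_i(w)^2,\qquad r_i=\varphi_i-b_i,\qquad \varphi_i(w)=\max_k\min_j\ell_{kj}(a_i).$$

A line is *active* at $a_i$ if it attains the minimum in a group that attains the maximum.

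As in [5], write $\varphi_i=\varphi_{i1}-\varphi_{i2}$ with the convex functions

$$\varphi_{i1}=\max_k\Big(\sum_j\ell_{kj}(a_i)+\sum_{k'\ne k}\phi_{ik'}\Big),\qquad \varphi_{i2}=\sum_k\phi_{ik},\qquad \phi_{ik}=\max_j\sum_{j'\neq j}\ell_{kj'}(a_i),$$

and put

$$D_1=\frac2m\sum_i\big(r_i^+\partial\varphi_{i1}+r_i^-\partial\varphi_{i2}\big),\qquad D_2=\frac2m\sum_i\big(r_i^+\partial\varphi_{i2}+r_i^-\partial\varphi_{i1}\big).$$

Up to the factor $1/m$, these are the sets obtained in the proof of [5, Proposition 2] and used there as subdifferentials of the DC components. We use only the formulas above. They give the directional derivative

$$F'(w;d)=\max_{g\in D_1(w)}\langle g,d\rangle-\max_{g\in D_2(w)}\langle g,d\rangle. \tag{1}$$

**Definition 2.1.** A point $w$ is *critical* if $D_1(w)\cap D_2(w)\ne\emptyset$. For $\lambda,\delta>0$, it is *$(\lambda,\delta)$-critical* if the distance between $D_2(w)$ and $\operatorname{conv}\bigcup_{\|w'-w\|\le\lambda}D_1(w')$ is at most $\delta$.

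In [5] the union is taken over a Euclidean sphere. Our definition admits more points, so the lower bounds also hold for the definition in [5]. Local minimizers and Clarke stationary points are critical, since the Clarke subdifferential of $F$ is contained in $D_1-D_2$.

Some critical points are easy to find: take the ordinary least squares line and make all other lines inactive. A descent method must in addition stay in the level set

$$\mathcal L=\{w:F(w)\le F(w^1)\}.$$

**Definition 2.2.** The *descent problem* is to find a critical point in $\mathcal L$, given the data, the configuration and $w^1$. In the *approximate descent problem*, $\lambda$ and $\delta$ are also given, and a $(\lambda,\delta)$-critical point in $\mathcal L$ is required.

We recall the class PLS [11]. An instance of a local search problem specifies a set of feasible strings of polynomial length, one feasible string $y^1$, a nonnegative integer value $V$, and a map $\mathrm{Next}$ on feasible strings. For each feasible $y$, either $\mathrm{Next}(y)=y$ or $V(\mathrm{Next}(y))>V(y)$. Feasibility, $y^1$, $V$ and $\mathrm{Next}$ are computable in polynomial time, and the task is to find a fixed point of $\mathrm{Next}$. PLS consists of the search problems that reduce to such a problem.

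**Proposition 1.** *Both descent problems belong to PLS, for arbitrary $n$, $K$ and $M$.*

*Proof.* Let a pattern $\pi$ specify an ordering of the $KM$ lines at each $a_i$. The vectors $w$ that satisfy these orderings weakly form a polyhedral cone $C_\pi$, on which $F$ is a convex quadratic. A minimizer $w_\pi$ over $C_\pi$ is computable in polynomial time [12]. Call $\pi$ feasible if $w_\pi\in\mathcal L$. Any pattern of $w^1$ is feasible.

Choose $g_2\in D_2(w_\pi)$ and minimize $\max_{g\in D_1(w_\pi)}\langle g-g_2,d\rangle$ over $\|d\|\le1$. This function is built from linear functions by polynomially many sums and maxima, so the minimization is a linear program.

If the minimum is zero, then $g_2\in D_1(w_\pi)$, so $w_\pi$ is critical and we put $\mathrm{Next}(\pi)=\pi$. Otherwise (1) gives $F'(w_\pi;d)<0$. Order the lines by their values at $w_\pi$, breaking ties by their derivatives along $d$. The resulting pattern $\pi'=\mathrm{Next}(\pi)$ satisfies $F(w_{\pi'})<F(w_\pi)$. The numbers $F(w^1)-F(w_\pi)$ have polynomial length, so scaling and rounding turns them into the required integer values. ∎

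**3. Data sets generated by frames.** From now on $n=1$ and $M=3$. In this section, we construct data sets for which all of $\mathcal L$ consists of small perturbations of a prescribed arrangement of segments.

Let $\ell_1,\dots,\ell_K$ be distinct affine functions, and let $\sigma_k$ be the graph of $\ell_k$ over an interval $[a_k^-,a_k^+]$ of positive length. A point of $\bigcup_k\sigma_k$ is *exposed* if no segment passes strictly above it. It is *private* if it is exposed and lies on only one segment.

**Definition 3.1.** The segments and a finite set $\mathcal P$ of exposed points, called *nodes*, form a *frame* if all endpoints are private, no endpoint is a node, and each segment carries $3K+1$ designated private nodes, called *anchors*.

All nodes and endpoints of a frame have distinct abscissae. For a node $P$ with abscissa $a_P$, let $I(P)=\{k:P\in\sigma_k\}$. Given numbers $\beta_P$ and a tuple $z=(z_1,\dots,z_K)$ of affine functions, define

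$$\psi_P(z)=\max_{k\in I(P)}z_k(a_P),\qquad G(z)=\sum_{P\in\mathcal P}(\psi_P(z)-\beta_P)^2 .$$

A *relabeling* of $w$ permutes the groups and the lines within groups. It preserves $F$ and both kinds of criticality.

**Proposition 2.** *Given a frame, numbers $\beta_P$ and a tuple $z^1$, one can compute in polynomial time a data set with distinct inputs, a vector $w^0$ for the configuration $(K,3)$, a compact convex neighborhood $U$ of $w^0$, and $\eta>0$ with the following properties. Write $w=w^0+\eta(z,z')$, where $z$ perturbs the first line of each group and $z'$ the other lines, and let $w^1=w^0+\eta(z^1,0)$.*

(a) *On $U$ we have $F(w)=\frac{\eta^2}{m}\big(G(z)+G_0(z')\big)$, where $G_0$ is a positive definite quadratic form.*

(b) *The point $w^1$ lies in $U$. The relabeled copies of $U$ are pairwise disjoint, and their interiors cover $\mathcal L$.*

*Proof.* For a large number $\Lambda$, let the $k$-th group of $w^0$ consist of the *main line* $\ell_k$ and the *left* and *right lines*

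$$\ell_k^-(a)=\ell_k(a)+\Lambda(a-a_k^-),\qquad \ell_k^+(a)=\ell_k(a)+\Lambda(a_k^+-a).$$

We call these $3K$ lines the reference lines. Their max-min function is

$$\varphi^0(a)=\max_k\big(\ell_k(a)-\Lambda\operatorname{dist}(a,[a_k^-,a_k^+])\big).$$

Choose $\gamma_0>0$ so that every endpoint is more than $(3K+1)\gamma_0$ above each segment passing beneath it. The inputs are of three kinds:

- the abscissae of the nodes;
- the *guards* $a_k^\pm\pm j\gamma_0/\Lambda$, $j=1,\dots,3K+1$;
- the two *outer inputs* $\min_k a_k^--1$ and $\max_k a_k^++1$.

As $\Lambda\to\infty$, the guards tend to their endpoints, and the value of group $k$ at its $j$-th guard tends to $\ell_k(a_k^\pm)-j\gamma_0$. Hence the following statements hold for large $\Lambda$.

(i) At each input, each group has a unique smallest line. The active lines are the $\ell_k$ with $k\in I(P)$ at $a_P$, only $\ell_k^\pm$ at a guard of $a_k^\pm$, and a single left or right line at an outer input.

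(ii) All main and right lines exceed $\varphi^0$ at the left outer input. All main and left lines exceed $\varphi^0$ at the right outer input.

(iii) At a node abscissa or guard $a$, we have $\ell_k^-(a)>\varphi^0(a)$ if $a>a_k^-$, and $\ell_k^+(a)>\varphi^0(a)$ if $a<a_k^+$. At node abscissae, the opposite strict inequalities hold in the remaining cases.

(iv) The inputs are distinct, the reference lines are distinct, and each guard is closer to its own endpoint abscissa than to any other.

These statements depend on the signs of polynomially many expressions $c_1\Lambda+c_0+c_{-1}/\Lambda$. So a suitable $\Lambda$ is computable in polynomial time.

Define the outputs by $b_i=\varphi^0(a_i)+\eta\beta_P$ if $a_i=a_P$, and $b_i=\varphi^0(a_i)$ at all other inputs. Let $10\Delta$ be the least nonzero difference between two reference lines at an input. Let $U$ consist of those $w$ in which every line is within $2\Delta$ of the corresponding reference line at all inputs. Its relabeled copies are disjoint.

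By (i), on $U$ the residual at $a_P$ is $\eta(\psi_P(z)-\beta_P)$, and each other residual is $\eta$ times a value of a component of $z'$. Each such component is evaluated at two or more guards. This proves (a).

Take $\eta$ so small that $w^1\in U$, and let $w\in\mathcal L$. Then

$$|\varphi_i(w)-\varphi^0(a_i)|\le\eta B\quad\text{for all } i,\qquad B=\sqrt{G(z^1)}+\max_P|\beta_P|.$$

Each reference line equals $\varphi^0$ at its $3K+1$ anchors or guards. At two of these inputs, the same line of $w$ is active. If $\eta\max\{B,1\}$ is small enough in terms of $\Delta$ and the spacing of the inputs, this line is within $\Delta$ of the reference line at all inputs, and also $\eta B\le\Delta$. A number $\eta$ of polynomial length suffices.

We thus obtain a bijection between the reference lines and the lines of $w$, and we name the latter accordingly. Every strict inequality between a reference line and $\varphi^0(a_i)$ persists between the matched line and $\varphi_i(w)$.

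It remains to show that the lines are grouped correctly. By (ii), every group of $w$ contains a left line and a right line. So every group contains exactly one line of each kind. Let the main line $k$ be grouped with the left line $k'$ and the right line $k''$. This main line is active at the abscissa $a$ of an anchor of $\sigma_k$, so (iii) gives $a_{k'}^-<a<a_{k''}^+$.

If $a_{k'}^-<a_k^-$, then at a guard $a_i$ of $a_k^-$ all three lines of the group exceed $\varphi_i(w)$, which is impossible. Hence $a_{k'}^-\ge a_k^-$ for all $k$. Since $k\mapsto k'$ is a permutation and the $a_k^-$ are distinct, $k'=k$. In the same way, $k''=k$. ∎

**Definition 3.2.** A tuple $z$ is *$\varepsilon$-balanced* if there are probability vectors $\theta_P$, supported on $\{k\in I(P):z_k(a_P)\ge\psi_P(z)-\varepsilon\}$, such that for all tuples $d$

$$\Big|\sum_{P}2(\psi_P(z)-\beta_P)\sum_{k}\theta_{Pk}\,d_k(a_P)\Big|\le\varepsilon\|d\|. \tag{2}$$

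**Proposition 3.** *In the setting of Proposition 2, given $\varepsilon>0$, one can compute in polynomial time $\lambda,\delta>0$ such that $z$ is $\varepsilon$-balanced whenever $w\in\mathcal L\cap U$ is $(\lambda,\delta)$-critical.*

*Proof.* By (i), on $U$ the function $\varphi_{i2}$ is linear, and $\varphi_i$ is the maximum of the values of the lines listed in (i). So in the interior of $U$

$$D_1=\frac2m\sum_i\big(|r_i|\nabla\varphi_{i2}+r_i^+\partial\varphi_i\big),\qquad D_2=\frac2m\sum_i\big(|r_i|\nabla\varphi_{i2}+r_i^-\partial\varphi_i\big). \tag{3}$$

Let $c=1+\max_i|a_i|$ and $c\lambda<\Delta$. The lines of $w$ are within $\Delta$ of the reference lines, so (3) holds at every $w'$ with $\|w'-w\|\le\lambda$.

Among the line values listed in (i) at $a_i$, take those that are at least $\varphi_i(w)-2c\lambda$ at $w$. Let $\mathcal A_i$ be the convex hull of their gradients. Then $\partial\varphi_i(w')\subseteq\mathcal A_i$ and $|r_i(w')-r_i(w)|\le c\lambda$. Therefore $(\lambda,\delta)$-criticality gives $g_i\in\mathcal A_i$ with

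$$\Big\|\frac2m\sum_i r_i(w)g_i\Big\|\le\delta+4c^2\lambda .$$

Take the inner product with $(d,0)$. Only the nodes contribute, and we obtain (2) provided that $2Km(\delta+4c^2\lambda)\le\eta\varepsilon$. The support condition holds if $2c\lambda\le\eta\varepsilon$. ∎

**Remark 1.** At an anchor, $\psi_P$ is linear, and these functionals span all linear functionals of $z$. By choosing $\beta_P$ at the anchors we can therefore give $-2\sum_P\beta_P\psi_P$ any linear part, while prescribing the coefficients of $\psi_P$ at all other nodes.

**4. Construction of the frame.** Let $L_e$, $e\in E$, be linear forms on $\mathbb R^N$, let $E$ be partitioned into nonempty classes $E_j$, and let $0<\rho\le1$. We construct a frame in which the values $L_e(t)$, $e\in E_j$, appear at a single node, while all auxiliary values are at most $\rho\|t\|$. Perturbing lines while preserving their incidences is a familiar idea in scene analysis [16]. Here the incidences must also be exposed.

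First we write $y_e=L_e(t)$ as a system of three-term relations with positive coefficients. Introduce *inner variables* $\xi_i$, $\xi_i'$ and $\xi_*$, with

$$\xi_*=\xi_*+\xi_*,\qquad \xi_*=\xi_i+\xi_i'\quad(i=1,\dots,N).$$

Thus $\xi_*=0$ and $\xi_i'=-\xi_i$. We put $\xi_i=\rho't_i$ for a small $\rho'>0$. Starting from $\xi_*$, add positive multiples of $\xi_i$ or $\xi_i'$ one at a time, with a new inner variable for each partial sum, to obtain $\xi=\rho'L_e(t)$. Finally, impose $y_e=(\xi+\xi)/(2\rho')$.

The solutions correspond bijectively to $t\in\mathbb R^N$, and each $y_e$ occurs exactly once. Choose $\rho'$ so that all inner variables have absolute value at most $\rho\|t\|$.

Let $J$ be the number of inner variables plus the number of classes. Let $J'$ be the number of relations, and put $T=(J+J'+1)^2$. After multiplication by a small positive number, each relation reads

$$c_2\zeta_2=\tfrac12(c_1\zeta_1+c_3\zeta_3),\qquad 0<c_1,c_2,c_3<\frac1{40T}, \tag{4}$$

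where $\zeta_1,\zeta_2,\zeta_3$ are variables, not necessarily distinct, and $|c_i\zeta_i|\le\rho\|t\|$ on all solutions.

---

**Algorithm 1** Construction of the frame.

**1:** (Hubs). Let $\Gamma$ be the concave polygonal line with vertices $(j,-j^2)$, $j=0,1,\dots$. Assign the vertices with $1\le j\le J$, called *hubs*, to the inner variables and the classes. The hub $X_j$ of the class $E_j$ serves all $y_e$ with $e\in E_j$.

**2:** (Bars). For the $\nu$-th relation, $1\le\nu\le J'$, take the segment of $\Gamma$ over $J+\nu+[\frac18,\frac78]$ as a *bar*. Associate its point with abscissa $J+\nu+i/4$ with the term $c_i\zeta_i$, $i=1,2,3$.

**3:** (Levers). For each term $c\zeta$, let $Y$ be its point and $X$ the hub of $\zeta$. Put $\kappa=c(a_Y-a_X)/(1-c)<1/20$. The *lever* of the term is the segment $XY$, extended to the right to $a_Y+2\kappa$ and to the left by a positive horizontal length less than $1/2$. At each hub, levers of larger slope extend strictly farther to the left. The *pivot* $O$ is the point of the lever with abscissa $a_Y+\kappa$.

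**4:** (Base and stays). The *base* is the graph of $T+2Ta$ over $[-3,-\frac12]$. Let $Q=(0,-T)$. For each pivot $O$, the line $QO$ meets the base at a point, called its *foot*. The *stay* of $O$ lies on this line and ends on the right at $a_Y+\frac32\kappa$. It extends to the left of its foot by a positive horizontal length less than all horizontal distances between feet.

**5:** (Nodes). The hubs $X_j$ are called *terminals*. The other hubs, the points $Y$, the pivots, the feet and $Q$ are called *joints*. With $K=7J'+1$, place $3K+1$ equally spaced anchors on each segment:

- on a lever, over $(a_Y+\frac32\kappa,\,a_Y+2\kappa)$;
- on a stay, over $(a_Y+\kappa,\,a_Y+\frac32\kappa)$;
- on a bar, over $J+\nu+(\frac38,\frac12)$;
- on the base, over $[-1,-\frac34]$, including both ends of this interval.

The nodes are the terminals, the joints and the anchors.

---

Let $\mathcal P_0$ consist of $Q$ and the two extreme anchors of the base. These three points are not collinear. Define

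$$\Sigma(z)=\sum_{P\text{ joint}}\ \sum_{k\in I(P)}\big(\psi_P(z)-z_k(a_P)\big),\qquad W=\{z:\Sigma(z)=0\}.$$

Thus $W$ is the linear space of tuples whose components agree at every joint. For an affine function $\chi$ on the plane, put $\hat\chi_k(a)=\chi(a,\ell_k(a))$. Then $\hat\chi_k(a_P)=\chi(P)$ for $k\in I(P)$, so $\hat\chi\in W$.

**Proposition 4.** *Algorithm 1 produces a frame in polynomial time. The segments through $X_j$ are the levers of the variables $y_e$, $e\in E_j$, which we index by $e$. There is a linear map $Z:\mathbb R^N\to W$, computable in polynomial time, such that:*

(a) *every element of $W$ has a unique representation $Z(t)+\hat\chi$;*

(b) *$Z(t)_e(a_{X_j})=L_e(t)$ for $e\in E_j$;*

(c) *$|\psi_P(Z(t))|\le\rho\|t\|$ at every nonterminal node, and $\psi_P(Z(t))=0$ for $P\in\mathcal P_0$.*

*The number of nodes, the terminals and $\mathcal P_0$ do not depend on $\rho$.*

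*Proof.* A vertex of $\Gamma$ lies strictly between $X$ and $Y$. So a lever is strictly below $\Gamma$ between these points and strictly above $\Gamma$ outside them.

Both $\Gamma$ and the levers are decreasing, so the height of a pivot lies between the heights of $\Gamma$ at $a_O$ and at $a_Y$. Hence the heights of the pivots lie in $(-T,0)$ and decrease from left to right. It follows that the stays have distinct slopes in $(0,T)$, and that the feet are distinct and have abscissae in $(-2,-1)$. Each stay is strictly below $\Gamma$ over $[0,a_Y]$. All segments lie on distinct lines.

Over $a>0$, segments rise above $\Gamma$ only over the pairwise disjoint intervals $(a_X-\frac12,a_X)$ and $(a_Y,a_Y+2\kappa]$. Thus the hubs and the points $Y$ are exposed and lie only on their own levers and bars. The endpoints and anchors of the bars are private.

Over $(a_X-\frac12,a_X)$, a lever of larger slope through $X$ is lower and extends farther, so the left endpoints of the levers are private. Over $(a_Y,a_Y+2\kappa]$, only one lever and its stay rise above $\Gamma$. They cross at $O$, after which the stay is higher and ends first. So $O$ is exposed, and the right endpoints and anchors of both segments are private.

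Only the stays cover $a=0$, so $Q$ is exposed. A stay is above the line of the base exactly to the left of its foot, and these overhanging parts cover disjoint intervals. So the feet are exposed. The left endpoints of the stays, and the endpoints and anchors of the base, are private. We have verified Definition 3.1.

Now let $z\in W$. There is a unique $\chi$ with $\chi(P)=\psi_P(z)$ on $\mathcal P_0$. Replace $z$ by $z-\hat\chi$. Then the component of the base vanishes. The component of each stay vanishes at its foot and at $Q$, hence identically. So the component of each lever vanishes at its pivot. Its value at $Y$ is therefore

$$\frac{\kappa}{a_Y+\kappa-a_X}=c$$

times its value at $X$. At the hub of an inner variable, all levers have a common value. The component of a bar is affine, so the values at the hubs satisfy (4).

Conversely, every solution of the relations defines exactly one such tuple, which we call $Z(t)$. This proves (a) and (b).

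The values of $Z(t)$ at the inner hubs and at the points $Y$ are at most $\rho\|t\|$ in absolute value. The anchors of a bar lie between two points $Y$, and the anchors of a lever are closer to its pivot than $Y$ is. At all remaining nonterminal nodes $Z(t)$ vanishes. This proves (c). The other assertions are immediate from the construction. ∎

For any $z$, write its orthogonal projection onto $W$ as $Z(t^z)+\hat\chi^z$. Both $t^z$ and $\chi^z$ are linear in $z$. A linear functional that vanishes on $W$ is a linear combination of differences $z_k(a_P)-z_{k'}(a_P)$ at joints. Each difference is bounded in absolute value by $\Sigma(z)$, and the coefficients can be found by Gaussian elimination. We can therefore compute $C_2>0$ such that

$$|z_e(a_{X_j})-L_e(t^z)-\chi^z(X_j)|\le C_2\Sigma(z)\qquad(e\in E_j) \tag{5}$$

and $|\psi_P(z)-\chi^z(P)|\le C_2\Sigma(z)$ for $P\in\mathcal P_0$. Writing $X_j$ as an affine combination of $\mathcal P_0$, we also obtain

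$$|\chi^z(X_j)|\le C_0\Big(\max_{P\in\mathcal P_0}|\psi_P(z)|+C_2\Sigma(z)\Big), \tag{6}$$

where $C_0$ does not depend on $\rho$.

**5. Simulation of piecewise linear circuits.** A *circuit* has inputs $x=(t_1,\dots,t_{n_0})$ and gates

$$t_j=\max_{e\in E_j}A_e(t_1,\dots,t_{j-1}),\qquad n_0<j\le N,$$

with affine functions $A_e$. Let $t(x)$ be the vector of all values, and let $f(x)=t_N(x)$ be the output. Minima and absolute values are expressed by maxima in the usual way. An argument $A_e$ of gate $j$ is *$\varepsilon$-active* at $x$ if $A_e(t(x))\ge t_j(x)-\varepsilon$.

**Definition 5.1.** An *$\varepsilon$-linearization* at $x$ replaces each gate by a convex combination of its $\varepsilon$-active arguments. The point $x$ is *$\varepsilon$-stationary* if, in some $\varepsilon$-linearization, the derivative of the output along every direction $\dot x$ has absolute value at most $\varepsilon\|\dot x\|$.

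This is a variant of the generalized circuit gradient in [6]. The idea of enforcing gates by squared residuals, with a small multiple of the output added, is also taken from [6].

**Theorem 1.** *Let a circuit compute a function $f\ge-1$, and let $x^1$ with $f(x^1)=0$ and $0<\varepsilon<1$ be given. In polynomial time one can compute an instance as in Proposition 2, numbers $\lambda,\delta>0$, and an affine map $w\mapsto x(w)$ with $x(w^1)=x^1$, such that for all $w\in\mathcal L\cap U$:*

(a) *$f(x(w))\le\varepsilon$;*

(b) *if $w$ is $(\lambda,\delta)$-critical, then $x(w)$ is $\varepsilon$-stationary.*

*Proof.* Add a variable $t_0$ with $t_0(x)=1$, and multiply the constant terms of the $A_e$ by $t_0$. Apply Section 4 to the forms $L_e=A_e-t_j$, $e\in E_j$, and to one further class $E_0$ containing only the form $t_0$. Put $\beta_{X_0}=1$, and $\beta_{X_j}=0$ at the other terminals.

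Induction over the gates gives a number $C_1\ge1$ of polynomial length with two properties.

- If $t$ has input part $x$ and $|\max_{e\in E_j}L_e(t)-\beta_{X_j}|\le\alpha$ for all classes, then $\|t-t(x)\|\le C_1\alpha$ and $|L_e(t)-L_e(t(x))|\le C_1\alpha$ for all $e$.
- In every linearization, all derivatives along $\dot x$ are at most $C_1\|\dot x\|$ in absolute value.

Put $C=C_1(1+C_0)$ and $\gamma=(\varepsilon/20C)^2$. These numbers and $|\mathcal P|$ are independent of $\rho$, so we can choose $\rho$ with

$$|\mathcal P|\rho^2\|t(x^1)\|^2\le\gamma^2/2,\qquad 2|\mathcal P|\rho\, C_1\le\gamma\varepsilon/2. \tag{7}$$

This fixes the frame, $Z$ and $C_2$. By Remark 1, choose the remaining $\beta_P$ so that

$$-2\sum_{P\text{ nonterminal}}\beta_P\psi_P(z)=\gamma t_N^z+2CC_2\Sigma(z). \tag{8}$$

Then, up to an additive constant, $G=\Psi^2+\gamma t^z_N+2CC_2\Sigma$, where $\Psi\ge0$ is defined by

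$$\Psi^2=\sum_j(\psi_{X_j}-\beta_{X_j})^2+\sum_{P\text{ nonterminal}}\psi_P^2 .$$

Apply Proposition 2 with $z^1=Z(t(x^1))$, and let $x=x(w)$ be the input part of $t^z$.

Let $w\in\mathcal L\cap U$. Then $G(z)\le G(z^1)$, so Proposition 4 and (7) give

$$\Psi^2+\gamma t_N^z+2CC_2\Sigma\le\gamma^2/2. \tag{9}$$

Put $\omega=\Psi+C_2\Sigma$. By (5) and (6),

$$\Big|\max_{e\in E_j}L_e(t^z)-\beta_{X_j}\Big|\le(1+C_0)\omega$$

for all classes. Hence $t_N^z\ge f(x)-C\omega$. Substitute this in (9) and use $\gamma C\Psi\le(\Psi^2+\gamma^2C^2)/2$. We get

$$\tfrac12\Psi^2+C_2\Sigma+\gamma f(x)\le\gamma^2C^2 .$$

Thus $f(x)\le\gamma C^2\le\varepsilon$, which proves (a). Since $f\ge-1$, we also have $\frac12\Psi^2+C_2\Sigma\le2\gamma$, and so

$$\omega\le4\sqrt\gamma=\frac{\varepsilon}{5C}.$$

To prove (b), choose $0<\varepsilon'\le\varepsilon/2$ with $\varepsilon'\|Z\|C_1\le\gamma\varepsilon/2$, where $\|Z\|$ is the operator norm. Take $\lambda,\delta$ from Proposition 3 for $\varepsilon'$. If $w$ is $(\lambda,\delta)$-critical, then $z$ is $\varepsilon'$-balanced with some weights $\theta_P$.

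Suppose that $e\in E_j$, $j\ne0$, has positive weight. Then $z_e(a_{X_j})\ge-\Psi-\varepsilon'$. By (5) and (6), $L_e(t^z)\ge-(1+C_0)\omega-\varepsilon'$, and therefore

$$L_e(t(x))\ge-2C\omega-\varepsilon'\ge-\varepsilon.$$

So the weights at the terminals define an $\varepsilon$-linearization at $x$.

Let $\tau$ be the vector of its derivatives along $\dot x$, with $\tau_0=0$. Apply (2) to $d=Z(\tau)$. The terminals contribute nothing, because $\sum_e\theta_{X_je}L_e(\tau)=0$. At every other node, $d_k(a_P)=\psi_P(d)$ for all $k\in I(P)$. By (8), the sum in (2) equals

$$\gamma\tau_N+2\sum_{P\text{ nonterminal}}\psi_P(z)\psi_P(d).$$

Here $|\psi_P(z)|\le\Psi\le1$ and $|\psi_P(d)|\le\rho\|\tau\|$. Consequently

$$\gamma|\tau_N|\le\big(\varepsilon'\|Z\|+2|\mathcal P|\rho\big)C_1\|\dot x\|\le\gamma\varepsilon\|\dot x\|. \qquad ∎$$

**6. Lower bounds.** In this section, we first construct a circuit whose stationary points near or below the starting value encode solutions of a discrete problem. We then derive the three lower bounds.

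**6.1. A circuit for local search.** A *counter system* has states $c\in\{-1,1\}^l$, in which $p$ coordinates encode an integer $k(c)\in[0,2^p-1]$ in binary. Boolean circuits specify which states are *valid* and compute a successor $S(c)$. We require $k(S(c))=k(c)+1$ whenever both states are valid, and a valid state $c^1$ with $k(c^1)=0$ is given. A valid state is *final* if its successor is invalid.

As in [9], we make descent follow the successor map. Our circuit has a clock $s\in\mathbb R$ and two registers $u,v\in\mathbb R^l$. While one register holds a state, the advancing clock forces the other towards its successor.

Let $\bar u_i=\max\{-1,\min\{1,4u_i\}\}$, and define $\bar v$ in the same way. For $\nu=0,1$, let $B_\nu(c)=-1$ if $c$ is valid and $k(c)\equiv\nu\pmod 2$, and $B_\nu(c)=1$ otherwise. Replace AND, OR and NOT by minimum, maximum and negation. This extends $B_\nu$ and the $S_i$ to circuits on $[-1,1]^l$ with values in $[-1,1]$. Extend $k$ affinely. Put

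$$R(s,u)=4\big(k(\bar u)+1-s\big)+\tfrac12,$$

and let $\Phi_\nu(s,u,v)$ be a single maximum gate with four kinds of arguments:

$$B_\nu(\bar u),\qquad k(\bar u)-s,\qquad \big||u_i|-1\big|-\tfrac14,\qquad |v_i-S_i(\bar u)|-R(s,u), \tag{10}$$

where $i=1,\dots,l$. For $x=(s,u,v)$ define

$$\Phi=\min\{\Phi_0(s,u,v),\Phi_1(s,v,u)\},\qquad f=\max\{0,\Phi\}-\mu s,$$

with $\mu=1/(200(2^p+1))$. Let $\varepsilon=\mu/10$ and $x^1=(0,c^1,S(c^1))$. Then $f(x^1)=0$.

We say that $u$ *holds* $c$ if $\Phi_0(s,u,v)\le0.01$ and $\bar u=c$. Likewise, $v$ holds $c$ if $\Phi_1(s,v,u)\le0.01$ and $\bar v=c$. By (10), the coordinates of a register that holds $c$ have absolute values in $[0.74,1.26]$. Moreover, $c$ is a valid state, its counter is even for $u$ and odd for $v$, and

$$k(c)-0.01\le s\le k(c)+1.13. \tag{11}$$

**Proposition 5.** *The function $f$ satisfies $f\ge-1$ and has the following properties.*

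(a) *If $f(x)\le\varepsilon$, then some register holds a state.*

(b) *If both registers hold states, then the state with the larger counter is the successor of the other.*

(c) *If $f(x)\le\varepsilon$ and $x$ is $\varepsilon$-stationary, then some register holds a final state.*

*Proof.* The last arguments in (10) give $\Phi\ge4(s-2^p)-\frac12$. So $f>3$ for $s\ge2^p+1$. For smaller $s$ we have $\mu s<0.005$. Hence $f\ge-1$, and $f(x)\le\varepsilon$ implies

$$\Phi+\varepsilon<0.01. \tag{12}$$

This proves (a).

In (b) and (c), let $c$ be the held state with the smallest counter $k$. By symmetry, assume that it is held by $u$, and write $R=R(s,u)$.

Suppose that $v$ also holds a state. By parity and (11), its counter is $k+1$ and $s\ge k+0.99$. Then $R\le0.54$ and $|v_i-S_i(c)|\le0.55$ for all $i$. So $\bar v=S(c)$, which proves (b).

For (c), suppose that $c$ is not final, and fix an $\varepsilon$-linearization witnessing stationarity. If $\Phi<-\varepsilon$, then the derivative of its output in $s$ is $-\mu$, a contradiction. So $\Phi\ge-\varepsilon$. In particular, every $\varepsilon$-active argument of $\Phi_0$ or $\Phi_1$ has value at least $-2\varepsilon$.

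We claim that $R\ge0.2$. Otherwise $s>k+1.075$ and $|v_i-S_i(c)|<0.21$ for all $i$. Then $\bar v=S(c)$ is valid, its counter is $k+1$, and $R(s,v)=R+4\ge3.99$. It follows that

$$\Phi_1(s,v,u)\le\max\{-1,\,-0.075,\,-0.04,\,2.26-3.99\}<-\varepsilon,$$

a contradiction.

Now differentiate the linearization along

$$\dot s=1,\qquad \dot u=0,\qquad \dot v_i=-4\operatorname{sign}(v_i-S_i(c)).$$

In $\Phi_0(s,u,v)$, arguments of the first three kinds have derivatives $0$, $-1$ and $0$. An argument of the fourth kind is $\varepsilon$-active only if $|v_i-S_i(c)|\ge0.2-2\varepsilon$. Its absolute value gate then has only one $\varepsilon$-active argument, and its derivative is $-4+4=0$.

By (12), $\Phi_1(s,v,u)$ is $\varepsilon$-active in the minimum only if $v$ holds a state. By (b), this state is $S(c)$. Then $|v_i|\ge0.74$, so $\bar v$ and everything computed from it have derivative zero. Arguments of the first two kinds thus have derivatives $0$ and $-1$. An $\varepsilon$-active argument of the third kind satisfies

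$$\big||v_i|-1\big|=|v_i-S_i(c)|\ge\tfrac14-2\varepsilon$$

and has derivative $-4$. Arguments of the fourth kind are at most $2.26-(R+4)<-1$, so they are not $\varepsilon$-active.

Hence the derivative of $\Phi$ is nonpositive, and that of the output is at most $-\mu$. Since $\|\dot x\|\le4$ and $\mu>4\varepsilon$, this contradicts stationarity. ∎

**6.2. Critical points.** Theorem 1, applied to this circuit, associates a regression instance with every counter system.

**Theorem 2.** *The descent problem and the approximate descent problem, with $\lambda,\delta$ given in binary, are PLS-complete for $n=1$, $M=3$ and $K$ part of the input. This holds even for data with distinct inputs.*

*Proof.* Membership is Proposition 1. For hardness, take an instance of a local search problem, and choose $p$ of polynomial size with $V<2^p-1$. Let the states be pairs $(y,k)$, valid if $y$ is feasible and $k\le V(y)$. Put $c^1=(y^1,0)$, and $S(y,k)=(\mathrm{Next}(y),k+1)$ on valid states. If $(y,k)$ is final, then $V(\mathrm{Next}(y))\le k\le V(y)$, so $\mathrm{Next}(y)=y$.

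Let $w\in\mathcal L$ be a $(\lambda,\delta)$-critical point of the associated instance. By matching its lines to the reference lines, we relabel $w$ into $U$ in polynomial time. By Theorem 1 and Proposition 5, one of $\bar u,\bar v$ at $x(w)$ is a final state. Critical points are $(\lambda,\delta)$-critical, so the exact problem is PLS-hard too. ∎

**Remark 2.** Unless every problem in PLS is solvable in polynomial time, no algorithm finds a $(\lambda,\delta)$-critical point in $\mathcal L$ in time polynomial in the length of the data and of $w^1$, $\log(1/\lambda)$ and $\log(1/\delta)$. This applies to all algorithms, whether or not they use subgradients.

**6.3. Descent paths.** The connected component of $w^1$ in $\mathcal L$ lies in $U$ by Proposition 2(b). It is a finite union of compact convex sets, so it contains a local minimizer that can be joined to $w^1$ by a polygonal path in $\mathcal L$. The next theorem is a continuous counterpart of results for discrete local search [13].

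**Theorem 3.** *Let $n=1$ and $M=3$, with $K$ part of the input.*

(a) *For every $p\ge4$ there is an instance of the approximate descent problem, of size polynomial in $p$, in which every polygonal path in $\mathcal L$ from $w^1$ to a $(\lambda,\delta)$-critical point has at least $2^{p-3}$ segments.*

(b) *It is PSPACE-hard to find a $(\lambda,\delta)$-critical point in the connected component of $\mathcal L$ containing $w^1$.*

*Proof.* (a) Let the state be the counter itself. Let $S$ add one modulo $2^p$, and let all counters except $2^p-1$ be valid. The only final state is $2^p-2$. The affine map of Theorem 1 sends the path to a polygonal path in $\{f\le\varepsilon\}$. By Proposition 5 and (11), the clock along this path goes from $0$ to more than $2^p-3$.

Suppose that $s=k+\frac12$ with $k$ even. By (11), the held state has counter $k$, so it is held by $u$. The coordinate of $u$ that encodes the second lowest bit therefore has alternating signs at $s=\frac12,\frac52,\frac92,\dots$. An affine function cannot change sign twice on a segment. Hence $s$ changes by less than $6$ along each segment, and the number of segments is at least $(2^p-3)/6\ge2^{p-3}$.

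(b) Take a deterministic polynomial-space decision machine and its input. Let a state consist of a machine configuration and a counter, and let it be valid if the counter is less than $2^p-1$. Let $S$ perform one step, leaving halting configurations unchanged, and increase the counter. Choose $p$ of polynomial size so that $2^p-2$ exceeds the running time. Let $c^1$ contain the initial configuration.

Every valid state leads under $S$ to a unique final state. The sets $\{x:\text{some register holds }c\}$ are closed, finite in number, and cover $\{f\le\varepsilon\}$. By Proposition 5(b), two of them meet only if their states lead to the same final state. This final state is therefore constant on every connected subset of $\{f\le\varepsilon\}$. So a $(\lambda,\delta)$-critical point in the component of $w^1$ reveals the final state of $c^1$, and with it the answer of the machine. ∎

**Remark 3.** A step of the DC algorithm [14] minimizes a convex majorant of $F$ that agrees with $F$ at the current iterate. The segment between consecutive iterates therefore lies in $\mathcal L$. On the instances in (a), this algorithm cannot reach a $(\lambda,\delta)$-critical point in the sense of Definition 2.1 in fewer than $2^{p-3}$ steps, whatever DC decomposition is used. Part (a) does not cover line searches that jump over values above $F(w^1)$, as the line search in [5] may do. Theorem 2 applies to such methods.

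**6.4. Local minimizers.** Since the $\varphi_i$ are piecewise linear, for all small $d$ we have

$$F(w+d)=F(w)+F'(w;d)+\frac1m\sum_i\varphi_i'(w;d)^2 .$$

By (1), $w$ is therefore a local minimizer exactly when $D_2(w)\subseteq D_1(w)$. This is condition (5) of [5], which is replaced there by criticality because it is difficult to check. The scaling argument at the end of the next proof follows Ahmadi and Zhang [1].

**Theorem 4.** *Let $n=1$ and $M=3$, with $K$ part of the input. Deciding whether a given point is a local minimizer of $F$ is coNP-complete, even if the point is known to be critical. Finding a local minimizer in $\mathcal L$ is NP-hard.*

*Proof.* A point $w$ fails to be a local minimizer exactly when some pattern $\pi$ satisfies $w\in C_\pi$ and $F(w_\pi)<F(w)$. This proves membership in coNP.

For hardness, take a graph on $N$ vertices and an integer $q\ge1$. It is NP-complete to decide whether some cut has more than $q$ edges [8]. Put

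$$h(t)=2q\|t\|-\sum_{ii'\text{ edge}}|t_i-t_{i'}|.$$

The sum is convex, so its maximum over the cube $\|t\|\le1$ is attained at a vertex. By homogeneity, $h\ge0$ everywhere exactly when no cut has more than $q$ edges.

Apply Section 4 with $\rho=1$, one class $\{\pm t_1,\dots,\pm t_N\}$, and one class $\{\pm(t_i-t_{i'})\}$ for each edge. Give the first class the weight $\alpha_j=2q$ and the others the weight $\alpha_j=-1$. Define

$$H(z)=\sum_j\alpha_j\Big(\psi_{X_j}(z)-\frac1{|E_j|}\sum_{e\in E_j}z_e(a_{X_j})\Big)+2C_2\Sigma(z)\sum_j|\alpha_j| .$$

The forms in each class sum to zero. So (5) gives $H(z)\ge h(t^z)$, with equality on $W$. By Remark 1, choose the $\beta_P$ so that $-2\sum_P\beta_P\psi_P=H$, with the linear terms of $H$ represented at the anchors. Then

$$G(z)=G(0)+H(z)+\sum_P\psi_P(z)^2.$$

Apply Proposition 2 with $z^1=0$. If every $\psi_P$ is replaced by the mean of its arguments, then $H$ vanishes identically. By (3), this shows that $w^1$ is critical.

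If no cut has more than $q$ edges, then $H\ge0$, and $w^1$ is a global minimizer by Proposition 2. Otherwise $H$ takes a negative value. Since $H$ and the $\psi_P$ are positively homogeneous, $w^1$ is then not a local minimizer. This proves the first assertion.

In the second case, let $w\in\mathcal L\cap U$ be any local minimizer. Then $z'=0$ and $z\ne0$. The derivative of $\tau\mapsto G(\tau z)$ vanishes at $\tau=1$, so $H(z)=-2\sum_P\psi_P(z)^2$. This number is negative, because the values at the anchors determine $z$. Hence $F(w)<F(w^1)$. In the first case $F=F(w^1)$ on all of $\mathcal L$. So the value of any local minimizer in $\mathcal L$ decides the cut problem. ∎

**7. Conclusions.** We have shown that max-min regression with one input variable and configuration $(K,3)$ simulates descent on piecewise linear circuits. Already in this setting, the dependence on the accuracy in [5] cannot be improved to give a polynomial-time algorithm unless all of PLS is solvable in polynomial time. Asking for a local minimizer in the initial level set makes the problem NP-hard.

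These are worst-case results. The data contain exact incidences, $K$ grows, and the data and tolerances in Theorems 2 and 3 involve exponentially small scales. The results do not exclude fast convergence on typical data or at moderate accuracy. The construction uses two extra lines in each group to cut a segment out of a line, and it leaves open the configuration $(K,2)$ used in the illustrative example of [5].
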